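\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\One{\mathbf{1}}
\def\Ev{\mathcal{E}}
\def\Gr{\mathcal{G}}
\def\epsres{\epsilon_{res}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of the Degree Profile Limit\\ for Deep Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Magner, Baranwal and Hero says that a graph convolutional network (GCN) of at least logarithmic depth gives nearly equal embeddings to samples from two graphons with close degree profiles. We give an elementary proof that uses no conductance, spectral gap or mixing time estimate. The theorem bounds both a product and a sum of parameter norms. We impose the product bound at every layer, as the original proof does, and show that the statement is false if it is imposed only at the last. All three conclusions then follow in a few lines, because the bound on the sum makes the output negligible. We therefore also treat networks with no bound on the sum, such as those with identity weights. One contraction inequality shows that such a network agrees, up to $O(n^{-2})$ on graphs with $n$ vertices, with an ordinary multilayer perceptron applied to the normalized degree sequence. This yields a sharp convergence theorem, as well as the accompanying error lower bound and distinguishability result, with no upper limit on the depth.
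\end{abstract}

\section{Introduction}

Molecules, brain networks and social networks are naturally recorded as graphs, while most classifiers expect vectors. A \emph{graph convolutional network} (GCN)~\cite{defferrard,kipf} converts one into the other. It keeps a feature vector at each vertex, and each of its layers averages these vectors over neighborhoods, multiplies them by a weight matrix, and applies an activation function. The mean of the final vectors represents the graph.

Repeated averaging discards information, and one would like to know what is left. Magner, Baranwal and Hero~\cite{mbh} studied this question for dense random graphs sampled from \emph{graphons}~\cite{lovasz}. Their answer is that a network of depth $\Omega(\log n)$ retains little beyond the normalized degrees. This paper gives a short proof of their theorem and identifies the hypotheses that each of its conclusions needs.

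\subsection{Prior Work}
The main result of~\cite{mbh} is its Theorem~1, on the convergence of embedding vectors. Its Theorems~2 and~3 give an error lower bound and a converse. These results were announced in~\cite{mbhshort}, and a journal version appeared as~\cite{mbhjournal}. Our theorem numbers and comments refer to the arXiv text~\cite{mbh}; we have not compared it with the journal text.

The proof in~\cite{mbh} is the only one that we know. It bounds the bottleneck ratio of a sample graph, obtains a spectral gap from Cheeger's inequality, and converts the gap into a mixing time. It then replaces the nonlinear network by a linear one, in a step that requires the depth to be well below $\sqrt n$. We keep four ideas from that work: the role of the stationary distribution, coupling through shared latent positions, editing the samples to align their degrees, and bounding the error of a test by the overlap of two cubes.

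The tendency of vertex features to become equal is known as oversmoothing. Oono and Suzuki~\cite{oono} proved it for ReLU networks by following the distance to an invariant subspace through each operation of a layer, and Cai and Wang~\cite{cai} did the same with the Dirichlet energy. For the random walk matrix, Keriven~\cite{keriven} treats linear networks, and Wu et al.~\cite{wu} treat nonlinear ones through products of stochastic matrices and the joint spectral radius. We use the layerwise scheme of~\cite{oono}, with Dobrushin's classical contraction of the oscillation~\cite{dobrushin} in place of a spectral bound. To edit degrees we use the rounding argument of Beck and Fiala~\cite{beckfiala}. Both tools are proved below in the form needed.

\subsection{Our Contributions}
Theorem~\ref{thm:main} is the convergence theorem of~\cite{mbh}, with all three of its conclusions. Our proof consists of a lower bound on degrees, an induction over layers, and the inequality of arithmetic and geometric means.

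That proof also shows that one hypothesis, a bound on the sum of the weight norms, makes the output negligible whatever the graphons are. The same hypothesis excludes identity weights, which are the basic example in~\cite{mbh}. Theorem~\ref{thm:general} removes it. The key step is Lemma~\ref{lem:perceptron}, which follows the \emph{stationary average} of the features through the network. Neighborhood averaging preserves this average exactly, and the activation commutes with it up to errors that form a geometric series. Theorems~\ref{thm:error} and~\ref{thm:test} then recover the two testing results of~\cite{mbh}.

\subsubsection{Relations between our statements and the original ones}
Two readings have to be fixed.

First, the product of norms in~\cite{mbh} is displayed only for the whole network, but the proof of Lemma~4 there takes the partial products to be bounded too. We make this an explicit assumption. Without it each of the three conclusions is false (Section~\ref{sec:examples}), so that version of the statement cannot be proved. The same examples show that two of the conclusions must change when the bound on the sum is dropped.

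Second, the ``probability of error'' bounded in~\cite{mbh} is one minus a total variation distance, which is the least possible \emph{sum} of the two conditional error probabilities. We use this sum as well. The average error is half of it.

\section{Notation and Model}
\subsection{Asymptotic notation and norms}
Limits are taken as $n\to\infty$, and $n$ is always assumed large enough. Implied constants may depend on the graphons, the activation, and the constants $C,E$ below, but never on the depth.

For a matrix or vector $X$, let $|X|$ be its entrywise absolute value, and put
\[
 \|X\|_\infty=\max_{u,i}|X_{ui}|,\qquad
 \|X\|_c=\max_i\sum_u|X_{ui}|,\qquad
 \osc(X)=\max_{u,v,i}|X_{ui}-X_{vi}|.
\]
The column norm $\|X\|_c$ is written $\|X^T\|_{op,\infty}$ in~\cite{mbh}. It is submultiplicative. For any $Y$ and any row-stochastic $P$, the triangle inequality gives
\begin{equation}\label{eq:norms}
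 \|XY\|_\infty\le\|X\|_\infty\|Y\|_c,\qquad
 \osc(XY)\le\osc(X)\|Y\|_c,\qquad
 \|PX\|_\infty\le\|X\|_\infty .
\end{equation}

\subsection{Graph Convolutional Networks}
Let $G$ be a graph on $\{1,\dots,n\}$. Its random walk matrix $\hat A$ has entry $1/\deg(u)$ at $(u,v)$ if $uv$ is an edge, and $0$ otherwise. The row vector $\pi$ with $\pi(v)=\deg(v)/\sum_u\deg(u)$ satisfies $\pi\hat A=\pi$.

A $K$-layer GCN is specified by a fixed activation $\sigma:\R\to\R$, applied entrywise, and deterministic $n\times n$ matrices $\hat M^{(0)},W^{(0)},\dots,W^{(K-1)}$. It computes
\begin{equation}\label{eq:gcn}
 Z^{(k)}=\hat A\hat M^{(k-1)}W^{(k-1)},\qquad
 \hat M^{(k)}=\sigma(Z^{(k)})\qquad(1\le k\le K),
\end{equation}
and outputs the \emph{embedding vector} $\hat H(G)=\frac1n\One^T\hat M^{(K)}$. The same parameters define a multilayer perceptron on row vectors, which makes no reference to a graph:
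\begin{equation}\label{eq:mlp}
 F_0(p)=p\hat M^{(0)},\qquad F_k(p)=\sigma\big(F_{k-1}(p)W^{(k-1)}\big).
\end{equation}

\subsection{Graphons}
A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. To sample $G\sim W$, draw independent uniform \emph{latent positions} $x_1,\dots,x_n\in[0,1]$, and then include each edge $uv$ independently with probability $W(x_u,x_v)$. As in~\cite{mbh}, all graphons are bounded below by a constant $\ell>0$. We write
\[
 d_W(x)=\int_0^1W(x,y)\,dy,\qquad D(W)=\int_0^1d_W(x)\,dx,\qquad f_W=\frac{d_W}{D(W)},
\]
and call $f_W$ the \emph{degree profile}. It takes values in $[\ell,1/\ell]$.

The cut distance between two graphons is the infimum, over measure-preserving relabelings, of $\sup_{S,T}|\int_{S\times T}(W-W')|$. Graphs are regarded as step functions. Changing $o(n^2)$ edges moves a graph by $o(1)$ in this distance.

\subsection{Main Hypothesis Testing Problem}
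A fair bit $B$ selects one of two random graph models, and $G$ is drawn from that model. A test $\Psi$ must guess $B$ from the vector $H$ obtained by adding independent uniform noise from $[-\epsres,\epsres]$ to each coordinate of $\hat H(G)$. We measure its error by
\[
 \err(\Psi)=\Pr[\Psi(H)=1\mid B=0]+\Pr[\Psi(H)=0\mid B=1].
\]

\section{Main Results}
\subsection{Notation and definitions}
\begin{definition}[Exceptional pairs~\cite{mbh}]
Graphons $W_0,W_1$ are \emph{$\delta$-exceptional} if there is a measure-preserving bijection $\phi$ of $[0,1]$, defined up to null sets, for which $g=|f_{W_0}\circ\phi-f_{W_1}|$ has integral at most $\delta$. Otherwise they are \emph{$\delta$-separated}.
\end{definition}
For an exceptional pair we fix such a $\phi$ and let $\delta_\infty$ be the essential supremum of $g$. If $\delta=0$, then $\delta_\infty=0$.

\begin{definition}[Admissible activations]
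An activation $\sigma$ is \emph{admissible} if $\sigma(0)=0$ and there are $r,\kappa>0$ such that, on $[-r,r]$, the derivative $\sigma'$ exists, is $\kappa$-Lipschitz, and satisfies $|\sigma'|\le1$.
\end{definition}
The \emph{nice} activations of~\cite{mbh} are the $C^2$ functions with $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'\le1$. They are admissible by continuity of $\sigma'$ and $\sigma''$. So are the swish and SELU functions as defined there.

\begin{definition}[Constraints on the parameters]
Put $w_j=\|W^{(j)}\|_c$ and $a_k=\|\hat M^{(0)}\|_c\,w_0\cdots w_{k-1}$, and fix constants $C,E>0$. A GCN has \emph{bounded gain} if $a_k\le C$ for $1\le k\le K$. It is \emph{norm-constrained} if, in addition, $\sum_{j<K}w_j\le E$.
\end{definition}
The bound on the sum gives $w_0\cdots w_{k-1}\le e^E$. Thus every network that meets the displayed constraints of~\cite{mbh} and has $\|\hat M^{(0)}\|_c=O(1)$ is norm-constrained in our sense.

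From now on, $\sigma$ is admissible unless stated otherwise, and
\begin{equation}\label{eq:depth}
 \alpha=\ell^2/4,\qquad K>\alpha^{-1}\log n .
\end{equation}
So the unspecified depth constant of~\cite{mbh} may be taken to be $4/\ell^2$. For a pair of graphs $G_0,G_1$ we write $\Delta=\hat H(G_0)-\hat H(G_1)$.

\subsection{Statement of results}
\begin{theorem}[Convergence of embedding vectors; Theorem~1 of~\cite{mbh}]\label{thm:main}
Let $W_0,W_1$ be $\delta$-exceptional for a fixed $\delta\ge0$, and let the GCN be norm-constrained. There is a coupling of $G_0\sim W_0$ and $G_1\sim W_1$ under which, with probability $1-e^{-\Omega(n)}$:
\begin{itemize}
 \item[(i)] if $\delta>0$, then $\|\Delta\|_\infty\le\frac\delta n(1+O(n^{-1/2}))$;
 \item[(ii)] if $\delta=0$, then $\|\Delta\|_\infty=O(n^{-3/2+\gamma})$ for every fixed $\gamma>0$;
 \item[(iii)] if $\delta=0$, then $|\Delta_i|=O(n^{-2})$ for all but $o(n)$ coordinates $i$.
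\end{itemize}
\end{theorem}

The next theorem gives a counterpart of each conclusion for networks whose output need not be negligible.

\begin{theorem}[Convergence with no bound on the sum]\label{thm:general}
Let $W_0,W_1$ be $\delta$-exceptional, and let the GCN have bounded gain. There are a coupling of $G_0\sim W_0$ and $G_1\sim W_1$ and an event $\Ev$ of probability $1-O(n^{-3})$ such that
\begin{align}
 \E\big[|\Delta_i|\,\One_\Ev\big]&\le\frac{a_K}{n}\big(\delta+O(n^{-1/2})\big)&&\text{for every }i,\label{eq:mean}\\
 \|\Delta\|_\infty&\le\frac{a_K}{n}\Big(\delta_\infty+O\big(\sqrt{\log n/n}\big)\Big)&&\text{on }\Ev.\label{eq:sup}
\end{align}
If $\delta=0$, then on $\Ev$ there are spanning subgraphs $G_b'\subseteq G_b$, missing only $O(\sqrt{n\log n})$ edges at each vertex, with
\begin{equation}\label{eq:pruned}
 \|\hat H(G_0')-\hat H(G_1')\|_\infty=O(a_K/n^2).
\end{equation}
\end{theorem}

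\begin{remark}
Take $a_K=1$, as for identity parameters. Conclusion~(ii) then holds with high probability, by~\eqref{eq:sup}. Conclusion~(i) holds in the mean for each coordinate, and it holds uniformly, up to a logarithm in the error term, once $\delta$ is replaced by $\delta_\infty$. Conclusion~(iii) holds in every coordinate after a few edges are deleted. Section~\ref{sec:examples} shows that neither (i) nor (iii) holds unchanged.
\end{remark}

We turn to testing. Parts (a) and (b) below contain Theorem~2 of~\cite{mbh}, without its upper bound on $K$.

\begin{theorem}[Probability of error lower bound]\label{thm:error}
Let $W_0,W_1$ be $\delta$-exceptional, let the GCN have bounded gain, and let $\epsres>\delta/(2n)$. There are random graph models $\Gr_{0,n},\Gr_{1,n}$, whose samples converge almost surely in cut distance to $W_0,W_1$ respectively, for which every test satisfies:
\begin{itemize}
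 \item[(a)] $\err(\Psi)\ge\exp(-c/(\epsres n))$ for a constant $c$, if $\delta=0$;
 \item[(b)] $\err(\Psi)\ge(1-\delta/(2\epsres n))^n$, if $\delta>0$ and the GCN is norm-constrained;
 \item[(c)] $\err(\Psi)\ge\exp(-(C\delta+o(1))/(2\epsres))$, if $\delta>0$ and $n\epsres\to\infty$.
\end{itemize}
\end{theorem}

The converse below contains Theorem~3 of~\cite{mbh}, which assumes $0<\epsres\le\delta/(2n)$.

\begin{theorem}[Distinguishability]\label{thm:test}
Let $W_0,W_1$ be $\delta$-separated for some $\delta>0$, and let $\epsres=O(1/n)$. For the GCN with ReLU activation and identity initial and weight matrices, some test between $G\sim W_0$ and $G\sim W_1$ has $\err(\Psi)=o(1)$.
\end{theorem}

\section{Examples}\label{sec:examples}
We show that each conclusion of Theorem~\ref{thm:main} fails if the gain is bounded only at the last layer. The examples use estimates from Section~\ref{sec:proofs}, and no proof there depends on them.

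Take $W_0\equiv1$, so that $G_0$ is complete and there is only one coupling. Take $W^{(j)}=I/K$ for $j<K$, and $\hat M^{(0)}=K^KN$ with $\|N\|_c=1$. Then $a_K=1$ and $\sum_{j<K}w_j=1$. (The constraints in~\cite{mbh} also mention a matrix $W^{(K)}$ that the network does not use; set it to $I$.)

\subsection{A linear network}
Let $N=I$ and $\sigma(x)=x$. The scalars cancel, and the output is that of the network with all parameters equal to $I$. That network has bounded gain, so Lemmas~\ref{lem:linked} and~\ref{lem:perceptron} give $\hat H=\pi+O(n^{-2})$ with high probability. The following two examples apply to both networks.

First let $W_1(x,y)=\frac14(x+\frac12)(y+\frac12)$. Then $f_{W_0}=1$ and $f_{W_1}(x)=x+\frac12$, so we may take $\delta=\frac14$, while $\delta_\infty=\frac12$. By~\eqref{eq:pi}, with high probability
\[
 n\|\Delta\|_\infty=\max_v|x_v-\tfrac12|+o(1)=\tfrac12+o(1).
\]
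Hence (i) fails, and the leading term of~\eqref{eq:sup} is attained.

Next let $W_1\equiv\frac12$, so that $\delta=0$. Each degree of $G_1$ is binomial with parameters $n-1$ and $\frac12$, and the total degree has relative fluctuations of order $1/n$. By the central limit theorem, $n^{3/2}\Delta_v$ tends in law to a standard normal variable. By symmetry among the vertices, for every fixed $c$ the expected fraction of coordinates with $|\Delta_v|\le c/n^2$ tends to $0$. Hence (iii) fails, and the exponent $3/2$ given by~\eqref{eq:sup} is optimal.

\subsection{A nonlinear network}
Keep $W_1\equiv\frac12$. Let every column of $N$ be $(e_1-e_2)/2$, and let $\sigma(x)=x$ for $x\ge0$ and $\sigma(x)=\tanh x$ for $x<0$. This activation is nice and $1$-Lipschitz.

Let $X$ be the entrywise positive part of $\hat AN$. Then $\|\hat M^{(1)}-K^{K-1}X\|_\infty\le1$. Each later layer shrinks distances in this norm by a factor of at least $K$, and acts linearly on nonnegative matrices. So $\|\hat M^{(K)}-\hat A^{K-1}X\|_\infty\le K^{1-K}$. By Lemma~\ref{lem:linked} and~\eqref{eq:dobrushin}, with high probability every coordinate of $\hat H$ is within $O(n^{-2})$ of
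\[
 (\pi X)_i=\frac{\#\{u: u\text{ is adjacent to }1\text{ and not to }2\}}{2\sum_u\deg(u)}.
\]
This is $O(n^{-2})$ for $G_0$, and $(1+o(1))/(4n)$ with high probability for $G_1$. Hence (ii) fails.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
Call a graph \emph{$\alpha$-linked} if any two vertices, equal or not, have at least $\alpha n$ common neighbors. All degrees of such a graph lie in $[\alpha n,n]$, so
\begin{equation}\label{eq:flat}
 \|\hat A\|_\infty\le\frac1{\alpha n},\qquad\|\pi\|_\infty\le\frac1{\alpha n}.
\end{equation}

\begin{lemma}[Samples are linked]\label{lem:linked}
A sample $G\sim W$ is $2\alpha$-linked with probability $1-e^{-\Omega(n)}$.
\end{lemma}
\begin{proof}
Fix $u,v$ and condition on the latent positions. The other vertices are common neighbors of $u,v$ independently, each with probability at least $\ell^2=4\alpha$. Hoeffding's inequality~\cite{hoeffding} says that the mean of $m$ independent $[0,1]$-valued variables deviates from its expectation by more than $t$ with probability at most $2e^{-2mt^2}$. Apply it with $t=\alpha$ and sum over the at most $n^2$ pairs.
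\end{proof}

\begin{lemma}[Features are small]\label{lem:small}
Let $G$ be $\alpha$-linked and let the GCN have bounded gain. For $1\le k\le K$, all entries of $Z^{(k)}$, $\hat M^{(k)}$, $F_{k-1}(\pi)W^{(k-1)}$ and $F_k(\pi)$ have absolute value at most $a_k/(\alpha n)\le r$.
\end{lemma}
\begin{proof}
We may assume $n\ge C/(\alpha r)$, which gives the last inequality. By~\eqref{eq:norms} and~\eqref{eq:flat}, the arguments of $\sigma$ in the first layer are bounded by $a_1/(\alpha n)$. Applying $\sigma$ does not increase the bound, since $|\sigma(x)|\le|x|$ on $[-r,r]$. Neither does multiplying by $\hat A$, while multiplying by $W^{(k)}$ scales it by $w_k$. Induct on $k$.
\end{proof}

Now couple $G_0,G_1$ in any way. By Lemma~\ref{lem:linked}, both are $\alpha$-linked with probability $1-e^{-\Omega(n)}$. In that case Lemma~\ref{lem:small} and the inequality of arithmetic and geometric means give
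\begin{equation}\label{eq:collapse}
 \|\Delta\|_\infty\le\frac{2a_1w_1\cdots w_{K-1}}{\alpha n}
 \le\frac{2C}{\alpha n}\Big(\frac{E}{K-1}\Big)^{K-1}.
\end{equation}
Since $K>\log n$, the right side is eventually smaller than any fixed power of $1/n$. This proves (i), (ii) and (iii). The argument also allows a different initial matrix for each graph, as the notation of~\cite{mbh} does.\qed

\subsection{Proof of Theorem~\ref{thm:general}}
The main step is deterministic.

\begin{lemma}[A deep GCN is a perceptron of the degrees]\label{lem:perceptron}
If $G$ is $\alpha$-linked and the GCN has bounded gain, then
\[
 \|\hat H(G)-F_K(\pi)\|_\infty=O(a_K/n^2).
\]
\end{lemma}
\begin{proof}
Two rows of $\hat A$ both put mass at least $1/n$ on each common neighbor of the corresponding vertices. Subtracting their entrywise minimum therefore leaves two nonnegative vectors of equal mass, at most $1-\alpha$. This gives Dobrushin's inequality
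\begin{equation}\label{eq:dobrushin}
 \osc(\hat AX)\le(1-\alpha)\osc(X)\qquad\text{for every }X.
\end{equation}
By Lemma~\ref{lem:small}, $\osc(Z^{(1)})\le2a_1/(\alpha n)$, and $\sigma$ is only evaluated on $[-r,r]$, where it is $1$-Lipschitz. So \eqref{eq:norms} and~\eqref{eq:dobrushin} give, by induction,
\begin{equation}\label{eq:osc}
 \osc(\hat M^{(k)})\le\osc(Z^{(k)})\le\frac{2a_k}{\alpha n}(1-\alpha)^{k-1}.
\end{equation}

Let $z$ be a column of $Z^{(k)}$, and expand each $\sigma(z_v)$ to first order about the average $\pi z\in[-r,r]$. The linear terms have $\pi$-average zero, so
\begin{equation}\label{eq:gap}
 |\pi\sigma(z)-\sigma(\pi z)|\le\tfrac\kappa2\osc(z)^2 .
\end{equation}
Put $\rho_k=\|\pi\hat M^{(k)}-F_k(\pi)\|_\infty$, so that $\rho_0=0$. Because $\pi\hat A=\pi$, we have $\pi Z^{(k)}=\pi\hat M^{(k-1)}W^{(k-1)}$, and hence $\|\sigma(\pi Z^{(k)})-F_k(\pi)\|_\infty\le w_{k-1}\rho_{k-1}$. Combining this with \eqref{eq:osc}, \eqref{eq:gap} and $a_k\le C$,
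\[
 \rho_k\le w_{k-1}\rho_{k-1}+\frac{2\kappa C}{\alpha^2n^2}\,a_k(1-\alpha)^{k-1}.
\]
Since $a_kw_k\cdots w_{K-1}=a_K$, summing the geometric series gives $\rho_K\le2\kappa Ca_K/(\alpha^3n^2)$.

Finally, $\hat H(G)$ and $\pi\hat M^{(K)}$ are both averages of the rows of $\hat M^{(K)}$, so they differ by at most $\osc(\hat M^{(K)})$. This is $O(a_K/n^2)$ by~\eqref{eq:osc}, because \eqref{eq:depth} gives $(1-\alpha)^{K-1}\le2e^{-\alpha K}\le2/n$.
\end{proof}

It remains to compare stationary distributions. For $G\sim W$ put
\[
 \xi_v=\frac{\deg(v)}{n-1}-d_W(x_v),\qquad
 \bar\xi=\frac1n\sum_v\xi_v,\qquad
 \zeta=\frac1n\sum_vd_W(x_v)-D(W).
\]
Given $x_v$ alone, $\deg(v)$ is binomial with parameters $n-1$ and $d_W(x_v)$. Thus $\xi_v$ (given $x_v$) and $\zeta$ are centered means of at least $n-1$ independent $[0,1]$-valued variables. Each has expected absolute value $O(n^{-1/2})$. By Hoeffding's inequality, each exceeds $\tau=2\sqrt{\log n/n}$ in absolute value with probability at most $2n^{-4}$.

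Call the sample \emph{typical} if it is $2\alpha$-linked and none of these $n+1$ deviations exceeds $\tau$. This has probability $1-O(n^{-3})$. Since $D(W)\ge\ell$, a typical sample satisfies
\begin{equation}\label{eq:pi}
 n\pi(v)=\frac{d_W(x_v)+\xi_v}{D(W)+\zeta+\bar\xi}
 =f_W(x_v)+O\big(|\xi_v|+|\bar\xi|+|\zeta|\big).
\end{equation}

Sample $G_1$ with latent positions $x_v$ and $G_0$ with latent positions $\phi(x_v)$. Let $\pi_0,\pi_1$ be their stationary distributions, and let $\Ev$ be the event that both samples are typical and $g(x_v)\le\delta_\infty$ for all $v$. The last condition holds almost surely. By~\eqref{eq:pi}, on $\Ev$,
\[
 n|\pi_0(v)-\pi_1(v)|\le g(x_v)+R_v,
\]
where $R_v\ge0$, $\E R_v=O(n^{-1/2})$, and $R_v=O(\tau)$ on $\Ev$.

Let $U=|\hat M^{(0)}||W^{(0)}|\cdots|W^{(K-1)}|$, whose column sums are at most $a_K$. By Lemma~\ref{lem:small}, on $\Ev$ all arguments of $\sigma$ in $F_K(\pi_0)$ and $F_K(\pi_1)$ lie where $\sigma$ is $1$-Lipschitz. Induction in~\eqref{eq:mlp} gives $|F_K(\pi_0)-F_K(\pi_1)|\le|\pi_0-\pi_1|\,U$ entrywise. By Lemma~\ref{lem:perceptron}, on $\Ev$,
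\[
 |\Delta_i|\le\frac1n\sum_v\big(g(x_v)+R_v\big)U_{vi}+O(a_K/n^2).
\]
Taking expectations and using $\E g(x_v)\le\delta$ proves~\eqref{eq:mean}. Using $g(x_v)\le\delta_\infty$ and $R_v=O(\tau)$ proves~\eqref{eq:sup}.

For~\eqref{eq:pruned} we remove the fluctuations $\xi_v$ by deleting edges.

\begin{lemma}[Pruning to prescribed degrees]\label{lem:prune}
Let $G$ be $\alpha$-linked, and let $t_1,\dots,t_n$ satisfy $|t_v/\deg(v)-1|\le\eta$ with $\eta=o(1)$. There are $\lambda=1-O(\eta)$ and a spanning subgraph $G'$ with $|\deg_{G'}(v)-\lambda t_v|\le2$ for all $v$.
\end{lemma}
\begin{proof}
If $(I+\hat A)z=h$, then \eqref{eq:dobrushin} gives $\osc(z)\le\osc(h)+(1-\alpha)\osc(z)$, so $\osc(z)\le\osc(h)/\alpha$. For $h=0$ this makes $z$ constant, and hence zero. Thus $I+\hat A$ is invertible.

Solve the system with $h_v=t_v/\deg(v)$, and give each edge $uv$ the weight $z_u+z_v$. The weights at $v$ sum to $\deg(v)h_v=t_v$. Also
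\[
 |z_u+z_v-h_v|=|z_u-(\hat Az)_v|\le\osc(z)\le2\eta/\alpha .
\]
So every weight is within $\beta=\eta+2\eta/\alpha$ of $1$. After scaling by $\lambda=1/(1+\beta)$, the weights lie in $[0,1]$ and sum to $\lambda t_v$ at $v$.

We round them as in~\cite{beckfiala}. Call an edge \emph{fractional} if its weight is in $(0,1)$, and a vertex \emph{active} if it meets at least three fractional edges. As long as fractional edges exist, they outnumber the active vertices. Hence some nonzero change of the fractional weights preserves the sum at every active vertex. Move in that direction until another weight reaches $0$ or $1$, and repeat. The sum at a vertex can change only once at most two of its edges are fractional, so it changes by at most $2$ in total. Let $G'$ consist of the edges of final weight $1$.
\end{proof}

Apply the lemma to a typical sample from $W$, with $t_v=(n-1)d_W(x_v)$ and $\eta=O(\tau)$. Each vertex loses $O(\tau n)=O(\sqrt{n\log n})$ edges. As $G$ is $2\alpha$-linked, $G'$ is $\alpha$-linked. Since $t_v=\Theta(n)$, its stationary distribution is
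\[
 \pi'(v)=\frac{\lambda t_v+O(1)}{\lambda\sum_ut_u+O(n)}=\frac{f_W(x_v)}{\sum_uf_W(x_u)}+O(n^{-2}).
\]
When $\delta=0$, the main term is the same for the two coupled samples on $\Ev$. So $\|\pi_0'-\pi_1'\|_\infty=O(n^{-2})$. Now Lemma~\ref{lem:perceptron} and $|F_K(\pi'_0)-F_K(\pi'_1)|\le|\pi'_0-\pi'_1|\,U$ give~\eqref{eq:pruned}.\qed

\subsection{Proof of Theorem~\ref{thm:error}}
Start from the coupling of Theorem~\ref{thm:general}. Let $\Ev'$ be the intersection of $\Ev$ with an independent event of probability $1-n^{-2}$; this extra event serves only to cover very small $\epsres$ in~(a). On $\Ev'$, output $(G_0,G_1)$ if $\delta>0$ and $(G_0',G_1')$ if $\delta=0$. Off $\Ev'$, output two complete graphs. Let $\Gr_{0,n},\Gr_{1,n}$ be the two marginal laws. In this proof $\Delta$ refers to the output pair, so $\Delta=0$ off $\Ev'$.

The sampling lemma~\cite[Lemma~10.16]{lovasz} says that $G\sim W$ is within cut distance $O(1/\sqrt{\log n})$ of $W$, except with probability $e^{-\Omega(n/\log n)}$. Except with probability $O(n^{-2})$, our graphs differ from such samples in $o(n^2)$ edges. The Borel--Cantelli lemma gives the almost sure convergence.

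Given the output pair, the two perturbed embeddings are uniform on cubes of side $2\epsres$ whose centers differ by $\Delta$. At each point common to the cubes, a test is wrong under one of the hypotheses. Averaging over the pair,
\begin{equation}\label{eq:overlap}
 \err(\Psi)\ge\E\prod_{i=1}^n\Big(1-\frac{|\Delta_i|}{2\epsres}\Big)_+ .
\end{equation}

(a) By~\eqref{eq:pruned}, there is a constant $c$ such that $\|\Delta\|_\infty\le c/n^2$ always. If $\epsres\ge c/n^2$, apply the bound $1-x\ge e^{-2x}$, valid on $[0,\frac12]$, to each factor of~\eqref{eq:overlap}. If $\epsres<c/n^2$, then
$\err(\Psi)\ge\Pr[\Delta=0]\ge n^{-2}\ge e^{-n}\ge e^{-c/(\epsres n)}$.

(b) By~\eqref{eq:collapse}, $\|\Delta\|_\infty\le\delta/n$ always. Substitute this in~\eqref{eq:overlap}.

(c) By~\eqref{eq:sup}, $\|\Delta\|_\infty=O(1/n)=o(\epsres)$ uniformly over outcomes. So the product in~\eqref{eq:overlap} is at least $\exp(-(1+o(1))\sum_i|\Delta_i|/(2\epsres))$. By~\eqref{eq:mean}, $\sum_i\E|\Delta_i|\le C\delta+o(1)$, and Jensen's inequality finishes the proof.\qed

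\subsection{Proof of Theorem~\ref{thm:test}}
Let $x$ be uniform on $[0,1]$, and put $Y_b=f_{W_b}(x)$. Suppose that $Y_0,Y_1$ had the same law. Cut their range into finitely many intervals of length at most $\delta$. The two preimages of each interval would have equal measure, and so could be matched by a measure-preserving bijection up to null sets. Together these bijections would give $g\le\delta$, contrary to separation.

The laws therefore differ. They have bounded support, so there is a least $m\ge1$ with $\E Y_0^m\ne\E Y_1^m$. Let $V$ be independent of $x$ and uniform on $[-n\epsres,n\epsres]$, and put $\mu_b=\E(Y_b+V)^m$. The lower moments agree, so the binomial theorem gives $\mu_0-\mu_1=\E Y_0^m-\E Y_1^m$. This is a nonzero constant.

All matrices in the network are nonnegative, so ReLU acts as the identity. Lemma~\ref{lem:perceptron} therefore applies, with $F_K(p)=p$. By~\eqref{eq:pi}, a typical sample from $W_b$ has
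\[
 nH_v=f_{W_b}(x_v)+V_v+o(1)
\]
uniformly in $v$, where the $V_v$ are independent copies of $V$. The variables $f_{W_b}(x_v)+V_v$ are independent and uniformly bounded. By Chebyshev's inequality, $\frac1n\sum_v(nH_v)^m-\mu_b\to0$ in probability. The test that picks the $\mu_b$ nearer to this statistic has error $o(1)$.\qed

\section{Conclusions and future work}
For norm-constrained networks, the convergence theorem of~\cite{mbh} follows from a bound on the size of the features. For networks of bounded gain, the dependence on the degree profile comes from two facts: common neighbors contract the oscillation of the features, and the random walk preserves their stationary average.

Our argument needs the features to stay in a range where the activation is smooth. The last example of Section~\ref{sec:examples} shows that larger signed features let a deep network separate some graphons with equal degree profiles, and it would be interesting to know exactly which pairs can be separated in this way. The argument also needs every two vertices to have linearly many common neighbors, so sparse models will require a different contraction estimate.

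\end{document}
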